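# Convex Losses are as Easy as Linear Ones: Optimal Vector-Valued Learning by Bagging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning of functions with values in an arbitrary normed space under convex Lipschitz losses. We show that averaging any empirical risk minimizer over random halves of the sample gives excess risk at most $2R_n$, where $R_n$ is the Rademacher complexity of the class under *linear* losses. The bound has no dependence on the output dimension and no logarithmic factor. Conversely, for every class, the worst-case excess risk is at least $R_n/6$ for learners with outputs in the convex hull of the class, and at least of order $R_n/\log^2 n$ for arbitrary learners. In particular, this determines the minimax rate of stochastic convex optimization, for every bounded convex domain and every norm, up to a factor of 12. The same rule attains faster rates for smooth and for curved losses. Finally, we give classes that it learns at rate $n^{-1/2}$ although neither uniform convergence nor online learnability holds.

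## 1 Introduction

Many learning problems require predictions in a space of large or infinite dimension. Examples include multi-label classification, multi-task regression, and learning the solution operator of a differential equation. Stochastic convex optimization is the special case in which the prediction does not depend on the instance. The hypothesis class in these problems may be nonlinear, but the loss is usually a convex function of the prediction. It is therefore natural to ask how many samples are needed for a given class under convex losses.

For scalar predictions, the contraction inequality shows that a Lipschitz loss is no harder than a linear one. For vector predictions this argument fails. Uniform convergence can break down even for convex losses on a Hilbert ball, and an empirical risk minimizer (ERM) may not learn at all (Shalev-Shwartz et al., 2010). The usual alternative is to run an online algorithm on linearized losses. This pays the *sequential* complexity of the class, which does not vanish even for thresholds. The known lower bounds, on the other hand, involve only the ordinary Rademacher complexity of linear losses (Sridharan, 2012). This leaves a basic question open: with i.i.d. data, are convex Lipschitz losses ever harder than linear losses?

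We show that they are not. For a class $\mathcal F$ of maps into a normed space, let $R_n(\mathcal F)$ be the worst-case Rademacher complexity of the scalar functions $(x,w)\mapsto\langle w,f(x)\rangle$, where $w$ ranges over the dual unit ball. Our contributions are as follows.

1. We prove that bagging any ERM gives expected excess risk at most $2R_n(\mathcal F)$ for every convex 1-Lipschitz loss. We also give a high-probability version, and faster rates for smooth and for curved losses.

2. We prove a lower bound of $R_n(\mathcal F)/6$ for learners with outputs in the convex hull of $\mathcal F$, and a lower bound of $\Omega(R_n(\mathcal F)/\log^2 n)$ for all learners. Both hold for every class and every $n$.

3. We show that the rate $n^{-1/2}$ is attainable when uniform convergence and online learning both fail. We also identify a Banach space whose unit ball admits stochastic convex optimization at rate $n^{-1/2}$ but no sublinear regret.

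Contribution (1) rests on a leave-one-out inequality. The bagged prediction at a held-out example is an average over subsamples, so its subgradient does not depend on which subsample is drawn. The indicators of membership in the subsample then act as Rademacher signs against fixed directions. Contribution (2) adapts classical lower-bound arguments.

### 1.1 Related Works

Vector contraction inequalities control the loss class either through a Rademacher sum over all output coordinates (Maurer, 2016) or with a factor $\sqrt K$ for $K$ outputs (Foster and Rakhlin, 2019). For $\ell_\infty$-Lipschitz losses, Lei et al. (2019) obtain bounds through a scalarized class with logarithmic dependence on $K$. Raman et al. (2024a) characterize learnability for finitely many outputs. For Euclidean Lipschitz losses, polynomial dependence on the dimension is unavoidable for ERM (Feldman, 2016; Schliserman and Koren, 2024). Magen and Shamir (2023) and Raman et al. (2024b) give classes of linear maps that are learnable without uniform convergence.

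For stochastic convex optimization in a general norm, two upper bounds are closest to ours. Carmon et al. (2024) show that in dimension $d$, ERM needs at most $\tilde O(d/\varepsilon)$ samples beyond the Rademacher bound for linear losses. Mirror descent gives a dimension-free rate governed by martingale type (Sridharan and Tewari, 2010; Srebro et al., 2011). Sequential complexities also underlie the recent first-order bounds of Bullins et al. (2026). We remove the term $d/\varepsilon$ from the first bound and replace martingales by independent signs in the second.

Bagging is due to Breiman (1996), and its subsampling variant was analyzed by Bühlmann and Yu (2002). Larsen (2023) proved it optimal for realizable binary classification, and Montasser (2026) analyzes it for adversarially robust classification. Closest in technique, Soloff et al. (2024a,b) prove that bagging stabilizes any algorithm with bounded outputs in suitable spaces. They write the leave-one-out predictor as a conditional expectation over subsamples, and we use the same representation. Our additional step is to test each leave-one-out perturbation against the subgradient at its own held-out example, and to combine this with optimality on the subsample.

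## 2 Preliminaries

### 2.1 Normed Spaces and Convex Losses

Let $\mathcal V$ be a real normed space with dual $\mathcal V^*$, and let $B^*$ be the unit ball of $\mathcal V^*$. Let $\mathcal X$ be an instance space, $\mathcal Y$ a label space, and $\mathcal F\subseteq\mathcal V^{\mathcal X}$ a nonempty class. We assume that its diameter
$$D=\sup_{x\in\mathcal X}\ \sup_{f,g\in\mathcal F}\|f(x)-g(x)\|$$
is finite and positive. We write $\operatorname{conv}\mathcal F$ for the set of finite convex combinations of members of $\mathcal F$, and $K_x=\{f(x):f\in\operatorname{conv}\mathcal F\}$.

A loss $\ell:\mathcal V\times\mathcal Y\to\mathbb R$ is *convex* if every $\ell(\cdot,y)$ is convex and continuous. By the Hahn–Banach theorem, it then has a subgradient at every $u\in\mathcal V$. This is a functional $w\in\mathcal V^*$ such that
$$\ell(v,y)\ge\ell(u,y)+\langle w,v-u\rangle\quad\text{for all }v\in\mathcal V.$$
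We call a convex loss *1-Lipschitz* if it has a subgradient in $B^*$ at every point of every $K_x$. This holds whenever each $\ell(\cdot,y)$ is 1-Lipschitz on $\mathcal V$, and it implies that $\ell(\cdot,y)$ is 1-Lipschitz on each $K_x$. For $z=(x,y)$ we abbreviate $\ell(f,z)=\ell(f(x),y)$.

### 2.2 Batch Learning

A learner receives an i.i.d. sample $S=(z_1,\dots,z_n)$ from an unknown distribution $P$ on $\mathcal X\times\mathcal Y$ and returns a map $\hat f:\mathcal X\to\mathcal V$. The risk of $f$ is $L(f)=\mathbb E_{z\sim P}\,\ell(f,z)$, and $L^*=\inf_{f\in\mathcal F}L(f)$. As usual, we assume that learning rules are measurable and that risks are finite.

**Definition 1 (Minimax Excess Risk).** Let
$$\mathcal E_n(\mathcal F,\ell)=\inf_{\hat f}\ \sup_P\ \big(\mathbb E\,L(\hat f)-L^*\big),$$
where the infimum is over all possibly randomized learners. Let $\mathcal E_n^{\rm conv}(\mathcal F,\ell)$ be the same quantity for learners with outputs in $\operatorname{conv}\mathcal F$.

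Clearly $\mathcal E_n\le\mathcal E_n^{\rm conv}$. When $\mathcal X$ is a single point and $\mathcal F$ is convex, $\mathcal E_n^{\rm conv}$ is the minimax risk of stochastic convex optimization over $\mathcal F$.

**Definition 2 (Linear Rademacher Complexity).** For independent uniform signs $\sigma_1,\dots,\sigma_n$, let
$$R_n=R_n(\mathcal F)=\sup_{x_i\in\mathcal X,\ w_i\in B^*}\ \frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_i\langle w_i,f(x_i)\rangle .$$

There is one sign per example, and the directions $w_i$ are chosen before the signs. The following elementary facts are proved in Appendix A.1.

**Lemma 3 (Properties of $R_n$).**

(a) $R_n$ is nonincreasing in $n$, and $nR_n$ is nondecreasing.

(b) $R_{3n}\ge R_n/2$ and $R_n\ge D/\sqrt{8n}$.

(c) For any $x_i\in\mathcal X$ and $w_i\in\mathcal V^*$,
$$\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_i\langle w_i,f(x_i)\rangle\le\sqrt8\,R_n\Big(\frac1n\sum_{i=1}^n\|w_i\|^2\Big)^{1/2}.$$

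## 3 Bagged ERM Attains the Rademacher Rate

In this section, we bound the excess risk under any convex loss by the complexity of linear losses. An *ERM* is a map $\mathcal A$ that sends each finite multiset of examples to a function in $\mathcal F$ of least total loss. Ties may be broken in any way, and $\mathcal A(\emptyset)\in\mathcal F$ is arbitrary. The *bagged ERM* is
$$\bar f_S=2^{-n}\sum_{I\subseteq[n]}\mathcal A(S_I),\qquad S_I=(z_i)_{i\in I}.$$
It lies in $\operatorname{conv}\mathcal F$ and does not depend on the order of $S$.

**Theorem 4 (Convex Losses are as Easy as Linear Losses).** Let $\ell$ be convex and 1-Lipschitz, let $\mathcal A$ be any ERM, and let $P$ be any distribution.

(i) The bagged ERM satisfies
$$\mathbb E\,L(\bar f_S)-L^*\le 2R_{n+1}\le 2R_n.$$

(ii) Let $m=\lceil n/2\rceil$ and $\tilde f=\frac1m\sum_{t=n-m+1}^{n}\bar f_{(z_1,\dots,z_{t-1})}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
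$$L(\tilde f)-L^*\le 4R_n+4D\sqrt{\frac{\ln(2/\delta)}{n}}.$$

The rule $\bar f_S$ has no tuning parameter and does not use the norm. Part (i) therefore holds simultaneously for all norms in which the loss is 1-Lipschitz. The proof relies on the following deterministic inequality.

**Lemma 5 (Leave-One-Out Inequality).** Let $\ell$ be convex and let $T=(z_1,\dots,z_N)$ be any sequence of examples. Let $T^{-i}$ be $T$ without its $i$th entry, let $u_i=\bar f_{T^{-i}}(x_i)$, and let $w_i$ be a subgradient of $\ell(\cdot,y_i)$ at $u_i$. Define
$$G_i(v)=\ell(v,y_i)-\ell(u_i,y_i)-\langle w_i,v-u_i\rangle\ge0.$$
Then
$$
\begin{aligned}
\sum_{i=1}^N\ell(u_i,y_i)-\inf_{f\in\mathcal F}\sum_{i=1}^N\ell(f,z_i)
&\le\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^N\Big[2\sigma_i\langle w_i,f(x_i)-u_i\rangle-(1-\sigma_i)G_i(f(x_i))\Big]\\
&\le2\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^N\sigma_i\langle w_i,f(x_i)\rangle .
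\end{aligned}
$$

**Proof.** All expectations are over $\sigma$. The vectors $u_i$ and $w_i$ are determined by $T$ and do not depend on $\sigma$. Let
$$I=\{i:\sigma_i=-1\},\qquad f_\sigma=\mathcal A(T_I),\qquad \Delta_i=f_\sigma(x_i)-u_i.$$
Given $\sigma_i=1$, the set $I$ is a uniformly random subset of $[N]\setminus\{i\}$. Hence $\mathbb E[f_\sigma(x_i)\mid\sigma_i=1]=u_i$, that is, $\mathbb E[(1+\sigma_i)\Delta_i]=0$. It follows that
$$\mathbb E[(1-\sigma_i)\Delta_i]=-2\,\mathbb E[\sigma_i\Delta_i].\tag{1}$$

By the definition of $G_i$,
$$\ell(u_i,y_i)=\ell(f_\sigma,z_i)-\langle w_i,\Delta_i\rangle-G_i(f_\sigma(x_i)).$$
Multiply this by $1-\sigma_i$, which has mean one. Taking expectations, applying (1), and summing over $i$ gives
$$\sum_i\ell(u_i,y_i)=\mathbb E\sum_i(1-\sigma_i)\ell(f_\sigma,z_i)+\mathbb E\sum_i\Big[2\sigma_i\langle w_i,\Delta_i\rangle-(1-\sigma_i)G_i(f_\sigma(x_i))\Big].$$

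The first sum on the right is twice the loss of $f_\sigma$ on $T_I$. Since $f_\sigma$ minimizes that loss, every fixed $f\in\mathcal F$ satisfies
$$\mathbb E\sum_i(1-\sigma_i)\ell(f_\sigma,z_i)\le\mathbb E\sum_i(1-\sigma_i)\ell(f,z_i)=\sum_i\ell(f,z_i).$$
Bounding the second sum by its supremum over $\mathcal F$ proves the first inequality. The second inequality follows from $(1-\sigma_i)G_i\ge0$ and $\mathbb E[\sigma_i\langle w_i,u_i\rangle]=0$. ∎

**Proof** (of Theorem 4(i)). Draw $T\sim P^N$ with $N=n+1$, and apply Lemma 5 with subgradients $w_i\in B^*$. For every $f\in\mathcal F$ and every realization of $T$,
$$\frac1N\sum_{i=1}^N\big[\ell(\bar f_{T^{-i}},z_i)-\ell(f,z_i)\big]\le2R_N.\tag{2}$$
Since $z_i$ is independent of $T^{-i}$, each summand has expectation $\mathbb E\,L(\bar f_S)-L(f)$. Taking the infimum of $L(f)$ and using Lemma 3(a) completes the proof. ∎

Part (ii) is proved in Appendix A.2. Exact minimizers need not exist for these arguments. If $\mathcal A$ minimizes the total loss only up to an additive $\xi>0$, the bounds in Lemma 5 increase by $2\xi$. Letting $\xi\to0$ gives $\mathcal E_n^{\rm conv}(\mathcal F,\ell)\le2R_n$ for every class.

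When $\mathcal V$ is a Hilbert space, $n$ calls to the ERM suffice. Let $\hat f_k$ be the average of $\mathcal A(S_I)$ over $k$ independent uniform subsets $I$. For each $x$ and $S$, we have $\mathbb E\|\hat f_k(x)-\bar f_S(x)\|^2\le D^2/k$. The expected excess risk of $\hat f_k$ is thus at most $2R_n+D/\sqrt k$. By Lemma 3(b), this is at most $5R_n$ for $k=n$.

### 3.1 Examples

**Stochastic convex optimization.** Let $\mathcal X$ be a single point and let $\mathcal F=K$ be a bounded convex subset of $\mathcal V$. Theorem 4, together with Theorem 7 below, shows that the minimax risk for convex 1-Lipschitz losses lies between $R_n/6$ and $2R_n$, where
$$R_n=\sup_{w_i\in B^*}\frac1n\,\mathbb E\sup_{v\in K}\Big\langle\sum_{i=1}^n\sigma_iw_i,\,v\Big\rangle.$$
No relation between $K$ and the norm is required. On the unit ball of a Hilbert space, bagging any ERM gives excess risk at most $2/\sqrt{n+1}$.

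**Gated linear operators.** Let $\mathcal X$ be the unit ball of a Hilbert space, and let $\mathcal V$ be another Hilbert space. Let $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. For $1\le p<\infty$, consider
$$\mathcal F=\{x\mapsto g(x)Ax:\ g\in\mathcal G,\ \|A\|_p\le1\},$$
where $\|\cdot\|_p$ is the Schatten norm. By duality, the inner supremum in Definition 2 equals $\sup_g\|Z_g\|_q$, where $Z_g=\sum_i\sigma_ig(x_i)\,w_i\otimes x_i$ and $1/p+1/q=1$. Following Raman et al. (2024b), we use $\operatorname{rank}Z_g\le n$ to get
$$\|Z_g\|_q\le n^{\max\{0,\,1/q-1/2\}}\|Z_g\|_2.$$
The variable $\|Z_g-Z_{g'}\|_2$ is sub-Gaussian with scale $(\sum_i|g(x_i)-g'(x_i)|^2)^{1/2}$ (Pinelis, 1994). Dudley's inequality and the packing bound of Haussler (1995) then give $\mathbb E\sup_g\|Z_g\|_2=O(\sqrt{dn})$. Hence bagged ERM has excess risk $O(\sqrt d\,n^{-\min\{1/2,1/p\}})$ for every convex 1-Lipschitz loss.

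### 3.2 Faster Rates for Smooth and Curved Losses

Lemma 5 retains both the size of the subgradients and the curvature terms $G_i$. Each leads to a faster rate for the same rule. For $\eta>0$, define the offset complexity
$$R_n^{\rm off}(\eta)=\sup_{x_i\in\mathcal X,\ w_i\in B^*,\ a_i\in\mathbb R}\ \frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\Big[3\sigma_ig_i(f)-\frac\eta2g_i(f)^2\Big],$$
where $g_i(f)=\langle w_i,f(x_i)\rangle-a_i$. Such quantities were introduced for scalar regression by Rakhlin and Sridharan (2014) and Liang et al. (2015).

**Theorem 6 (Faster Rates).** Let $\ell$ be convex and let $\mathcal A$ be any ERM.

(i) If $\ell\ge0$ and every $\ell(\cdot,y)$ has a $\beta$-Lipschitz derivative on $\mathcal V$, then
$$\mathbb E\,L(\bar f_S)-L^*\le8R_n\sqrt{\beta L^*}+64\beta R_n^2.$$

(ii) Let $\ell$ be 1-Lipschitz and let $0<\eta\le1/D$. Suppose that for all $(x,y)$, all $u,v\in K_x$, and every subgradient $w$ of $\ell(\cdot,y)$ at $u$,
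$$\ell(v,y)\ge\ell(u,y)+\langle w,v-u\rangle+\frac\eta2\langle w,v-u\rangle^2.$$
Then $\mathbb E\,L(\bar f_S)-L^*\le R^{\rm off}_{n+1}(\eta)$. For finite $\mathcal F$, this is at most $\dfrac{9\ln|\mathcal F|}{\eta(n+1)}$.

Part (i) has the form of the optimistic rate of Srebro et al. (2010), which was proved for scalar outputs with additional factors $\log^{3/2}n$ and $\log^3n$. For convex losses and in expectation, part (i) removes these factors and allows any output space. Part (ii) applies with $\eta=1/2$ to the loss $\frac12\|v-y\|^2$ in a Hilbert space whenever $\|f(x)-y\|\le1$ for all $f,x,y$. Thus bagged ERM also attains the aggregation rate $\log|\mathcal F|/n$. The proof is in Appendix A.3.

## 4 Lower Bounds

In this section, we show that Theorem 4 is tight for every class. A single convex 1-Lipschitz loss suffices. Take $\mathcal Y=B^*\times\mathbb R$ and
$$\ell_0(v,(w,a))=|\langle w,v\rangle-a|.$$

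**Theorem 7 (Lower Bound in the Convex Hull).** For every $\mathcal F$ and $n\ge1$,
$$\mathcal E_n^{\rm conv}(\mathcal F,\ell_0)\ge R_n/6.$$

The proof compares Rademacher averages at two sample sizes, as in Sridharan (2012). Lemma 3(b) ensures that their difference is a constant fraction of $R_n$.

**Proof.** Let $N=3n$, and fix any $(x_j,w_j)\in\mathcal X\times B^*$ for $j\in[N]$. Choose $a\ge\max_j\sup_f|\langle w_j,f(x_j)\rangle|$. For uniform $\sigma\in\{\pm1\}^N$, let $P_\sigma$ be the law of $(x_j,(\sigma_jw_j,a))$ with $j$ uniform in $[N]$. The risk of any $f\in\operatorname{conv}\mathcal F$ under $P_\sigma$ is
$$L_\sigma(f)=a-\frac1N\sum_{j=1}^N\sigma_j\langle w_j,f(x_j)\rangle.$$

Generate the sample by drawing $n$ indices independently of $\sigma$, and let $J$ be the set of indices drawn. Condition on these indices, on $(\sigma_j)_{j\in J}$, and on the learner's randomness. The output $\hat f$ is then fixed, and the remaining signs are still uniform. Therefore
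$$\mathbb E\sum_{j=1}^N\sigma_j\langle w_j,\hat f(x_j)\rangle=\mathbb E\sum_{j\in J}\sigma_j\langle w_j,\hat f(x_j)\rangle\le\mathbb E\sup_{f\in\mathcal F}\sum_{j\in J}\sigma_j\langle w_j,f(x_j)\rangle\le nR_n.$$
The first inequality uses $\hat f\in\operatorname{conv}\mathcal F$. The second uses $|J|\le n$ and Lemma 3(a). The excess risk, averaged over $\sigma$, is thus at least
$$\frac1N\,\mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^N\sigma_j\langle w_j,f(x_j)\rangle-\frac{R_n}{3}.$$
Taking the supremum over the pairs $(x_j,w_j)$ gives $R_{3n}-R_n/3$, which is at least $R_n/6$ by Lemma 3(b). ∎

### 4.1 Lower Bounds for Unrestricted Learners

A learner that may leave $\operatorname{conv}\mathcal F$ can memorize the observed signs, so the preceding proof does not apply to it. The next result shows that this freedom gains at most a polylogarithmic factor.

**Theorem 8 (Lower Bounds for All Learners).** There is a universal constant $c>0$ such that the following hold for every $\mathcal F$ and $n\ge1$.

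(i) $\mathcal E_n(\mathcal F,\ell_0)\ge c\,R_n/\ln^2(2n)$.

(ii) Let $e^{-n}/4\le\delta<1/4$. For every learner there is a distribution under which, with probability at least $\delta$, its excess risk for $\ell_0$ is at least $\frac D8\sqrt{\ln(1/(4\delta))/n}$.

Part (ii) shows that the confidence term in Theorem 4(ii) has the right order. The proof is in Appendix B.

## 5 Optimal Rates without Uniform Convergence or Online Learnability

Uniform convergence and online-to-batch conversion are the two standard routes to excess risk bounds for convex losses. The following result shows that Theorem 4 applies where both fail.

**Theorem 9 (Bagging Succeeds where ERM and Online Learning Fail).** Let $\mathcal X=[0,1]$, $\mathcal V=\ell_2$, and
$$\mathcal F=\{x\mapsto\mathbb 1[x\le\theta]\,u:\ \theta\in[0,1],\ \|u\|\le1\}.$$
There is a convex 1-Lipschitz loss for which:

(i) some ERM has excess risk $1/2$ almost surely, for every $n$, under a fixed distribution;

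(ii) every online learner can be forced to have expected regret at least $n/2$ over $n$ rounds.

Nevertheless, for every convex 1-Lipschitz loss and every distribution, bagging any ERM gives expected excess risk at most $4/\sqrt n$.

**Proof.** We use the loss of Shalev-Shwartz et al. (2010). A label is a pair $(b,a)\in\{0,1\}^{\mathbb N}\times\ell_2$, and $\ell(v,(b,a))=\|b\odot(v-a)\|$, where $\odot$ is the coordinatewise product.

**Proof of (i).** Let $x=0$ and $a=0$, and let $b$ have independent uniform bits. Almost surely, some coordinate $k$ is zero in all the sampled vectors $b$. The constant function $e_k$ then has empirical loss $0$ and risk $1/2$. The zero function has risk $0$.

**Proof of (ii).** Let $b$ be the all-ones sequence. The adversary maintains an interval, initially $[0,1]$, and presents its midpoint. It draws $a$ uniformly from $\{0,e_1\}$. It keeps the right half of the interval if $a=e_1$, and the left half otherwise. By the triangle inequality, any prediction has expected loss at least $1/2$. On the other hand, $u=e_1$ and any $\theta$ in the interior of the final interval give total loss $0$.

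For the last claim, sort the instances in Definition 2. The inner supremum is then at most $\max_{k\le n}\|\sum_{i\le k}\sigma_iw_i\|$. By Doob's inequality, its expectation is at most $2\sqrt n$. Thus $R_n\le2/\sqrt n$, and Theorem 4(i) applies. ∎

### 5.1 Stochastic and Online Convex Optimization in Banach Spaces

The separation from online learning persists when there are no instances. Let $\mathcal F$ be the unit ball of a Banach space $\mathcal V$, so that
$$R_n=\sup_{w_i\in B^*}\frac1n\,\mathbb E\Big\|\sum_{i=1}^n\sigma_iw_i\Big\|.$$
It is classical that this tends to zero exactly when $\mathcal V^*$, or equivalently $\mathcal V$, has nontrivial Rademacher type (Pisier, 2016). By Theorems 4 and 7, nontrivial type therefore characterizes when stochastic convex Lipschitz optimization over the unit ball is possible. Sublinear regret, in contrast, requires $\mathcal V$ to be superreflexive (Sridharan and Tewari, 2010; Pisier, 2016).

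James (1978) constructed a nonreflexive Banach space $E$ of type 2. Take $\mathcal V=E^*$. By local reflexivity, $\mathcal V^*=E^{**}$ has type 2, so $R_n=O(n^{-1/2})$. Stochastic convex optimization on the unit ball of $\mathcal V$ thus has minimax rate $\Theta(n^{-1/2})$. Since $\mathcal V$ is not reflexive, no online algorithm has sublinear regret on this ball.

## 6 Discussion and Open Questions

Theorems 4, 7 and 8 show that for every class of finite diameter in every normed space,
$$\frac{R_n}{6}\le\sup_\ell\mathcal E_n^{\rm conv}(\mathcal F,\ell)\le2R_n
\qquad\text{and}\qquad
\frac{c\,R_n}{\ln^2(2n)}\le\sup_\ell\mathcal E_n(\mathcal F,\ell)\le2R_n,$$
where the suprema are over convex 1-Lipschitz losses. The second pair of bounds leaves a logarithmic gap.

> Which complexity measure determines the minimax risk of unrestricted learners up to a constant factor?

Our results concern the number of samples, and the learner accesses the class through an ERM. We showed that $n$ calls to it suffice for Hilbert-valued predictions. In a general norm, an average of independent draws can converge much more slowly.

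> How many ERM calls are needed to attain excess risk $O(R_n)$ in a general normed space?

Finally, the bounds in Theorem 6 hold in expectation. It would be useful to have high-probability versions with no additional logarithmic factors.

## Appendix A. Upper Bound Proofs

### A.1 Proof of Lemma 3

Adding an example with $w=0$ shows that $nR_n\le(n+1)R_{n+1}$. Next, a sum of $n+1$ terms equals $1/n$ times the total of its $n+1$ leave-one-out sums. Taking the supremum over $f$ separately in each of them gives $(n+1)R_{n+1}\le\frac{n+1}{n}\cdot nR_n$. This proves (a).

Let $\kappa(k)=\mathbb E|\sigma_1+\dots+\sigma_k|$. Then $\kappa(3)=3/2$, and $\kappa(k)\ge\sqrt{k/2}$ by Khinchin's inequality (Szarek, 1976). Take pairs $(x_i,w_i)\in\mathcal X\times B^*$, repeat the $i$th pair $k_i\ge1$ times, and let $M=\sum_ik_i$. The sum of the $k_i$ signs attached to that pair has the law of a uniform sign times an independent magnitude of mean $\kappa(k_i)$. Jensen's inequality in these magnitudes gives
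$$\mathbb E\sup_{f\in\mathcal F}\sum_i\kappa(k_i)\,\sigma_i\langle w_i,f(x_i)\rangle\le MR_M.\tag{3}$$

Using $n$ pairs with $k_i=3$ gives $\frac32nR_n\le3nR_{3n}$. Using one pair with $k_1=n$, and noting that $R_1=D/2$, gives $\sqrt{n/2}\cdot D/2\le nR_n$. This proves (b).

For (c), let $s^2=\frac1n\sum_i\|w_i\|^2$, which we may assume is positive. Set
$$k_i=\max\{1,\lceil\|w_i\|^2/s^2\rceil\},\qquad w_i'=\frac{w_i}{\sqrt2\,s\,\kappa(k_i)}.$$
Then $n\le M\le2n$ and $w_i'\in B^*$. Applying (3) to the $w_i'$ and then using (a),
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_i\langle w_i,f(x_i)\rangle\le\sqrt2\,s\,MR_M\le\sqrt8\,s\,nR_n.\qquad∎$$

### A.2 Proof of Theorem 4(ii)

We use the forward and backward martingale argument of Aden-Ali et al. (2023), which Dughmi et al. (2025) applied in the agnostic setting. Fix $f\in\mathcal F$. For $n-m<t\le n$, let
$$h_t=\bar f_{(z_1,\dots,z_{t-1})},\qquad X_t=\ell(h_t,z_t)-\ell(f,z_t)\in[-D,D].$$
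Let $\lambda=D\sqrt{2m\ln(2/\delta)}$. We have $\mathbb E[X_t\mid z_1,\dots,z_{t-1}]=L(h_t)-L(f)$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\sum_t\big(L(h_t)-L(f)\big)\le\sum_tX_t+\lambda.\tag{4}$$

Let $\mathcal C_t$ be the $\sigma$-algebra generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_n$. These $\sigma$-algebras increase as $t$ decreases. Since $h_t$ does not depend on the order of its sample, $X_t$ is $\mathcal C_{t-1}$-measurable. Given $\mathcal C_t$, the first $t$ examples are in uniformly random order. Thus $\mathbb E[X_t\mid\mathcal C_t]$ equals the left side of (2) with $N=t$, and
$$\mathbb E[X_t\mid\mathcal C_t]\le2R_t\le\frac{2n}{t}R_n\le4R_n.$$
Here we used Lemma 3(a) and $t\ge n/2$. Applying Azuma–Hoeffding in reverse time, with probability at least $1-\delta/2$,
$$\sum_tX_t\le4mR_n+\lambda.\tag{5}$$

By (4), (5), and the convexity of $L$, with probability at least $1-\delta$,
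$$L(\tilde f)-L(f)\le4R_n+\frac{2\lambda}{m}\le4R_n+4D\sqrt{\frac{\ln(2/\delta)}{n}}.$$
Finally, take a sequence of comparators whose risks decrease to $L^*$. The events in the last display then decrease, so their intersection has probability at least $1-\delta$. ∎

### A.3 Proof of Theorem 6

Let $N=n+1$, draw $T\sim P^N$, and use the notation of Lemma 5. Define
$$\hat L=\frac1N\sum_i\ell(u_i,y_i),\qquad\hat L^*=\inf_{f\in\mathcal F}\frac1N\sum_i\ell(f,z_i).$$
Then $\mathbb E\hat L=\mathbb E\,L(\bar f_S)$ and $\mathbb E\hat L^*\le L^*$.

**Proof of (i).** For any unit vector $e$ and any $t\in\mathbb R$, smoothness gives
$$0\le\ell(u_i-te,y_i)\le\ell(u_i,y_i)-t\langle w_i,e\rangle+\beta t^2/2.$$
Optimizing over $t$ and $e$ yields $\|w_i\|^2\le2\beta\,\ell(u_i,y_i)$. By Lemmas 5 and 3(c),
$$\hat L\le\hat L^*+2\sqrt8\,R_N\sqrt{2\beta\hat L}=\hat L^*+8R_N\sqrt{\beta\hat L}.$$
For nonnegative numbers, $x\le a+b\sqrt x$ implies $x\le a+b\sqrt a+b^2$. Hence
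$$\hat L\le\hat L^*+8R_N\sqrt{\beta\hat L^*}+64\beta R_N^2.$$
Take expectations, and use Jensen's inequality and $R_N\le R_n$.

**Proof of (ii).** Choose $w_i\in B^*$ and let $g_i(f)=\langle w_i,f(x_i)-u_i\rangle\in[-D,D]$. By assumption, $G_i(f(x_i))\ge\frac\eta2g_i(f)^2$. The first inequality of Lemma 5 therefore gives
$$N(\hat L-\hat L^*)\le\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_i\Big[\sigma_i\varphi(g_i(f))-\frac\eta2g_i(f)^2\Big],\qquad\varphi(g)=2g+\frac\eta2g^2.$$
Since $\eta D\le1$, the function $\varphi$ is 3-Lipschitz on $[-D,D]$. We now apply the usual scalar contraction step. For any bounded $H:\mathcal F\to\mathbb R$,
$$
\begin{aligned}
\mathbb E_{\sigma_i}\sup_f\big[H(f)+\sigma_i\varphi(g_i(f))\big]
&\le\frac12\sup_{f,f'}\big[H(f)+H(f')+3|g_i(f)-g_i(f')|\big]\\
&=\mathbb E_{\sigma_i}\sup_f\big[H(f)+3\sigma_ig_i(f)\big].
\end{aligned}
$$
The equality holds because $f$ and $f'$ may be exchanged. Applying this to each coordinate in turn gives $\hat L-\hat L^*\le R_N^{\rm off}(\eta)$. Taking expectations proves the first claim.

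For finite $\mathcal F$, let $Z_f=\sum_i[3\sigma_ig_i(f)-\frac\eta2g_i(f)^2]$, with any $g_i$ as in the definition of $R_N^{\rm off}$. For $\lambda=\eta/9$,
$$\mathbb E\,e^{\lambda Z_f}\le\exp\Big(\frac{9\lambda^2-\lambda\eta}{2}\sum_ig_i(f)^2\Big)=1.$$
Thus $\mathbb E\max_fZ_f\le\lambda^{-1}\ln\sum_f\mathbb E\,e^{\lambda Z_f}\le9\ln|\mathcal F|/\eta$. ∎

## Appendix B. Proof of Theorem 8

We use two elementary facts. Let $a^-<a^+$, $\tau\in\{-,+\}$, and $0<\alpha\le1/2$. Suppose that $a=a^\tau$ with probability $(1+\alpha)/2$, and $a=a^{-\tau}$ otherwise. First, the triangle inequality gives, for every $s\in\mathbb R$,
$$\mathbb E|s-a|-\mathbb E|a^\tau-a|\ge\alpha|s-a^\tau|.\tag{6}$$
Second, the Kullback–Leibler divergence between the laws of $a$ for the two values of $\tau$ is
$$\alpha\ln\frac{1+\alpha}{1-\alpha}\le4\alpha^2.\tag{7}$$

### B.1 Proof of part (i)

Write $\mathcal E=\mathcal E_n(\mathcal F,\ell_0)$ and $h=D/n$. Below, $C$ denotes a universal constant that may change from line to line.

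Fix $(x_i,w_i)\in\mathcal X\times B^*$ for $i\in[n]$. For each $i$, the values $\langle w_i,f(x_i)\rangle$ lie in an interval of length $D$. Round them down to a grid of $n+1$ points with spacing $h$. Let $Q\subset\mathbb R^n$ be the finite set of rounded vectors obtained as $f$ ranges over $\mathcal F$.

A *$\gamma$-cube* consists of a set $J\subseteq[n]$ and grid values $a_j^-,a_j^+$ with $a_j^+-a_j^-\ge\gamma$ for each $j\in J$. Its dimension is $|J|$. A set of vectors *realizes* the cube if, for every $\tau\in\{-,+\}^J$, it has a member $q$ with $q_j=a_j^{\tau_j}$ for all $j\in J$. Let $d(\gamma)$ be the largest dimension of a $\gamma$-cube realized by $Q$.

**Step 1: cubes force excess risk.** Suppose that $d=d(\gamma)\ge1$, fix such a cube, and set $\alpha=\frac14\sqrt{d/n}$. For each $\tau$, define $P_\tau$ as follows. Draw $j$ uniformly from $J$, let $a=a_j^{\tau_j}$ with probability $(1+\alpha)/2$ and $a=a_j^{-\tau_j}$ otherwise, and output $(x_j,(w_j,a))$.

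Some $f\in\mathcal F$ satisfies $|\langle w_j,f(x_j)\rangle-a_j^{\tau_j}|\le h$ for all $j\in J$. Let $s_j=\langle w_j,\hat f(x_j)\rangle$. By (6), the expected excess risk of $\hat f$ under $P_\tau$ is at least
$$\frac\alpha d\sum_{j\in J}\mathbb E_\tau|s_j-a_j^{\tau_j}|-h.$$
Suppose that $\tau$ and $\tau'$ differ only at $j$. By (7), the divergence between the two sample laws is at most $4\alpha^2n/d=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
$$\mathbb E_\tau|s_j-a_j^{\tau_j}|+\mathbb E_{\tau'}|s_j-a_j^{\tau'_j}|\ge\gamma/2.$$
Averaging over $\tau$ gives
$$\mathcal E+h\ge\frac{\gamma}{16}\sqrt{\frac{d(\gamma)}{n}}.\tag{8}$$

By the definition of $D$, there are $x\in\mathcal X$, $w\in B^*$, and $f^\pm\in\mathcal F$ with $\langle w,f^+(x)-f^-(x)\rangle\ge D/2$. The same argument applies to this pair with $d=1$ and no rounding. It gives
$$\mathcal E\ge\frac{D}{32\sqrt n}\ge\frac{h}{32}.\tag{9}$$
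Together, (8) and (9) imply $d(\gamma)\le Cn\mathcal E^2/\gamma^2$ for every $\gamma>0$.

**Step 2: large packings realize large cubes.** We use the counting argument of Alon et al. (1997), keeping both endpoints in each coordinate. Let $Q'\subseteq Q$ be nonempty and $\gamma$-separated, meaning that any two members differ by at least $\gamma$ in some coordinate. Let $\nu(Q')$ be the number of $\gamma$-cubes it realizes, including the empty cube. There are at most $B=n(n+1)^2$ triples $(j,a^-,a^+)$. We claim that
$$|Q'|\ge(2B)^k\quad\Longrightarrow\quad\nu(Q')\ge2^k.\tag{10}$$

This is clear for $k=0$. For $k\ge1$, form $(2B)^k/2$ disjoint pairs in $Q'$, and assign to each pair a triple that witnesses its separation. Some triple $(j,a^-,a^+)$ is assigned to at least $(2B)^{k-1}$ pairs. The sets $Q^\pm=\{q\in Q':q_j=a^\pm\}$ therefore each have at least $(2B)^{k-1}$ members.

A cube realized by $Q^-$ or $Q^+$ is realized by $Q'$ and does not use coordinate $j$. A cube realized by both yields a further cube realized by $Q'$, obtained by adding $(j,a^-,a^+)$. Thus $\nu(Q')\ge\nu(Q^-)+\nu(Q^+)$, and (10) follows by induction.

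On the other hand, $\nu(Q')\le(B+1)^{d(\gamma)}$. If $d(\gamma)=0$, then $|Q'|=1$. Otherwise, (10) gives
$$\ln|Q'|\le\big(d(\gamma)\log_2(B+1)+1\big)\ln(2B)\le C\,d(\gamma)\ln^2(2n).$$
A maximal separated set is a cover. By Step 1, the $\ell_\infty$ covering numbers of $Q$ therefore satisfy
$$\sqrt{\ln\mathcal N_\infty(Q,\gamma)}\le\frac{C\sqrt n\,\mathcal E\ln(2n)}{\gamma}.$$

**Step 3: chaining.** Rounding changes the normalized Rademacher average by at most $h$. Dudley's inequality, truncated at scale $h$, gives
$$\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_i\langle w_i,f(x_i)\rangle\le Ch+\frac{C}{\sqrt n}\int_h^D\sqrt{\ln\mathcal N_\infty(Q,\gamma)}\,d\gamma\le C\,\mathcal E\ln^2(2n).$$
The last step uses (9) and $D/h=n$. Taking the supremum over the pairs $(x_i,w_i)$ completes the proof. ∎

### B.2 Proof of part (ii)

Take $x,w,f^\pm$ as in Step 1, and let $a^\pm=\langle w,f^\pm(x)\rangle$. Set $\alpha=\frac12\sqrt{\ln(1/(4\delta))/n}$, which lies in $(0,1/2]$. For $\tau\in\{-,+\}$, let $P_\tau$ output $(x,(w,a))$, where $a=a^\tau$ with probability $(1+\alpha)/2$ and $a=a^{-\tau}$ otherwise.

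Given the learner's output, estimate $\tau$ by the endpoint closer to $\langle w,\hat f(x)\rangle$. By (7) and the Bretagnolle–Huber inequality, under one of the two distributions this estimate is wrong with probability at least $\frac14e^{-4n\alpha^2}=\delta$. When it is wrong, $|\langle w,\hat f(x)\rangle-a^\tau|\ge D/4$. By (6), the excess risk is then at least $\alpha D/4$, as claimed. ∎
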